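# Doubly Robust Prediction Under Covariate Shift, With Sharp Limits on Batch Size and Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals under covariate shift can be made doubly robust without data splitting: their coverage tends to the nominal level if either an outcome model or a weight model is correct. This is known for one future outcome, or the maximum of a fixed number, at a fixed level. We extend it to an arbitrary function of $k$ future observations at miscoverage level $a$, where both may vary with the training size $n$. An unsplit resampling interval has vanishing relative error whenever $k=o(an_e)$, for an explicit effective sample size $n_e$. For every shift, no method can do better, even with known weights. For nonparametric fits with errors $\varepsilon_1$ and $\varepsilon_2$, a signed U-statistic attains error of order $\sqrt k\,(n^{-1/2}+\varepsilon_1\varepsilon_2)$, which we show is minimax optimal. Thus the $n^{-1/4}$ rates familiar from single-outcome prediction suffice for every function of $o(n)$ outcomes.

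**Keywords:** Batch prediction; Causal inference; Covariate shift; Double robustness; U-statistic.

## 1. Introduction

Conformal inference attaches a prediction set to any fitted model, provided that training and testing data are exchangeable (Vovk, Gammerman, and Shafer 2005). If only the covariate distribution changes, weighting by the likelihood ratio restores validity (Tibshirani et al. 2019). This ratio is rarely known, so one seeks methods that tolerate errors in it.

Let $O=(X,Y)$ have law $P=P_X\otimes F$ in the training population and $Q=Q_X\otimes F$ in the testing population. Here $F$ is the common conditional law of $Y$ given $X$, and $w=dQ_X/dP_X$ is assumed to exist. The data $\mathcal D$ consist of independent observations $O_1,\dots,O_n\sim P$ and $X_1',\dots,X_m'\sim Q_X$. We then see the covariates of an independent batch $O_{n+1},\dots,O_{n+k}\sim Q$, with $k\le n$, and wish to cover
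$$Z=g(O_{n+1},\dots,O_{n+k})$$
with probability $1-a$. The function $g$ is real-valued and measurable but otherwise unrestricted. Examples are a total, a maximum, the outcome of a subject selected from the batch, and the largest residual, which yields simultaneous bands.

Qin, Liu, Li, and Huang (2024, Theorems 1 and 3) proved that unsplit intervals for one outcome have asymptotically correct marginal coverage if either of two parametric models, for $F$ or for $w$, is correct. Their Corollary 1 treats the maximum of $k$ outcomes. They hold $k$ and $a$ fixed and give no rate for the coverage error.

This article determines how far that property extends. The first method (Section 2.2) modifies their resampling scheme. It recovers their conclusion under their conditions, now for every $g$ and conditionally on the data. Under standard parametric regularity it remains doubly robust throughout the range $k=o(an_e)$, and this range cannot be enlarged. The second method (Section 2.3) is designed for slowly converging machine learning fits. It corrects each of the $k$ coordinates separately and attains the minimax error. Section 3 applies the results to observational studies, and Section 4 shows that more direct extensions of existing methods fail.

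## 2. Doubly Robust Prediction Methods

### 2.1. A Review of Related Results

For a single outcome, Lei and Candès (2021) established double robustness of weighted split conformal prediction. Qiu, Dobriban, and Tchetgen Tchetgen (2023) and Yang, Kuchibhotla, and Tchetgen Tchetgen (2024) obtained a bias that is a product of two nuisance errors. Pournaderi (2026) derived limit laws for training-conditional coverage with estimated weights, at levels bounded away from zero and one. One could apply these results by treating a batch as one observation. However, the batch likelihood ratio has second moment $(Pw^2)^k$, so the resulting variance bounds grow exponentially in $k$.

For batches, the closest work is that of Lee, Tchetgen Tchetgen, and Dobriban (2024). They obtain finite-sample marginal coverage for monotone functions of individual scores at any batch size. Under covariate shift they take $w$ as known. Doubly robust and debiased U-statistics of fixed order were studied by Mao (2018) and Escanciano and Terschuur (2022). We know of no earlier doubly robust guarantee for arbitrary targets of growing order.

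Several of our tools are borrowed. The pivot-and-resample scheme is that of Qin et al. (2024). We combine it with sequential Poisson sampling (Ohlsson 1998), in the spirit of subsampling (Politis and Romano 1994), and analyze it through rejection sampling, which Park et al. (2022) used for prediction sets. Rounding an estimator to avoid splitting is Le Cam's device (van der Vaart 1998, sec. 5.7). The share of the largest weight was proposed as an importance sampling diagnostic by Chatterjee and Diaconis (2018).

### 2.2. Unsplit Prediction Under Covariate Shift

Given a working conditional law $\widetilde F$, let $\Gamma$ be the CDF that $Z$ would have, given the batch covariates, if the outcomes were drawn independently from $\widetilde F$. With independent uniform variables $V_1,V_2$, define the score
$$S=\big((1-V_1)\Gamma(Z-)+V_1\Gamma(Z),\ V_2\big).\tag{1}$$
Scores are ordered lexicographically. The uniform variables only handle ties, and without ties one may read $S=\Gamma(Z)$. The score is nondecreasing in $Z$. When outcomes follow $\widetilde F$, it is uniform on $[0,1]^2$ whatever the covariates.

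Let $G(s)=Q^k(S\le s)$, with $\widetilde F$ held fixed, and put $b=a/2$. Because of $V_2$, the variable $G(S)$ is uniform and $G$ takes every value in $(0,1)$. Write $S(z)$ for the score at a candidate value $z$. The oracle interval
$$C^\circ=\{z:b\le G(S(z))\le1-b\}$$
has coverage exactly $1-a$. We judge a set $\widehat C$ by the loss
$$\ell=\Pr(Z\in\widehat C\,\triangle\,C^\circ\mid\mathcal D)\ \ge\ \big|\Pr(Z\notin\widehat C\mid\mathcal D)-a\big|.\tag{2}$$
A small loss implies accurate coverage. It also rules out the useless method that reports the empty set with probability $a$ and the real line otherwise.

Let $\{F_\theta:\theta\in\Theta\}$ and $\{w_\beta:\beta\in\mathcal B\}$ be working models with Euclidean parameters.

> **Algorithm 1: Unsplit prediction interval for a batch**
>
> **Data:** $\mathcal D$ and the batch covariates.
>
> **Prepare:** Compute $\widehat\theta$ and $\widehat\beta$ from all of $\mathcal D$. Round each to the nearest point of a fixed maximal $n^{-1/2}$-separated subset of its parameter space. Call the resulting outcome law $\widetilde F$ and the resulting weight $v$.
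>
> **Resample:** Draw independent uniforms $U_1,\dots,U_n$. Take the $k$ training observations with the smallest ratios $U_i/v(X_i)$, in that order, breaking ties by index. Compute their score $S^*$ from (1), with fresh $V_1,V_2$.
>
> **Result:** With $\widehat G(s)=\Pr(S^*\le s\mid\mathcal D)$, report the interval $\widehat C=\{z:b\le\widehat G(S(z))\le1-b\}$.

The idea is that a resample behaves like $k$ independent draws from the $v$-weighted population. If the weights are right, this is the testing population. If the outcome model is right, the score is pivotal and the population does not matter.

Our first theorem makes this precise for any data-dependent pair $(\widetilde F,v)$. Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Fix a finite family $\mathcal F$ of pairs, a set $A$ of covariate values, and a number $M$, such that every pair satisfies
$$0<P(v1_A)<\infty,\qquad 0\le v1_A\le M\,P(v1_A).$$
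Let $Q_v$ have density proportional to $v1_A$ with respect to $P$. Regarding $H(\widetilde F,F)$ as a function of $x$, set
$$h_w=H(Q_v,Q),\qquad h_F=\{QH^2(\widetilde F,F)\}^{1/2}+\{Q_vH^2(\widetilde F,F)\}^{1/2}.$$

**Theorem 1.** *For $\epsilon\in(0,1)$, define, at the fitted pair,*
$$\Delta=5\sqrt{\frac{kM\log(9|\mathcal F|/\epsilon)}{n}}+\sqrt k\,\min(h_w,h_F).$$
*Outside an event of probability at most $\epsilon$, Algorithm 1 satisfies $\ell\le3\sqrt a\,\Delta+2\Delta^2$ whenever the fitted pair lies in $\mathcal F$ and $X_1,\dots,X_n\in A$.*

Call the outcome model *correct* if $F=F_{\theta_*}$ and $\widehat\theta\to\theta_*$ in probability. Call the weight model *correct* if $w\propto w_{\beta_*}$ and $\widehat\beta\to\beta_*$ in probability. For fixed $k$ we need only the following parts of the conditions of Qin et al. (2024), with nondegeneracy of the weights made explicit.

**(A1)** $\Theta$ is compact, and $F_\theta$ has a density that is continuous in $\theta$ at each $(x,y)$.

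**(W1)** $\mathcal B$ is compact, $w_\beta(x)$ is continuous in $\beta$, $Pw_\beta>0$, and $0\le w_\beta\le\bar w$ with $P\bar w^2<\infty$.

For growing $k$ we use the next two conditions instead. Here $\theta_*$ and $\beta_*$ may be pseudo-true values, $w_*=w_{\beta_*}/Pw_{\beta_*}$, and $dQ_*=w_*\,dP$.

**(A2)** $\widehat\theta-\theta_*=O_p(n^{-1/2})$. Unless the weight model is correct, $H(F_\theta,F_{\theta_*})\le L_1(x)\|\theta-\theta_*\|$ near $\theta_*$, with $QL_1^2+Q_*L_1^2<\infty$.

**(W2)** $\widehat\beta-\beta_*=O_p(n^{-1/2})$, $0<Pw_{\beta_*}<\infty$, and $|\log w_\beta-\log w_{\beta_*}|\le L_2(x)\|\beta-\beta_*\|$ near $\beta_*$, with $PL_2^2+Q_*L_2^2<\infty$.

For the exponential tilt $w_\beta=\exp\{\beta^\top\phi(x)\}$, one may take $L_2=\|\phi\|$. Define the effective sample size
$$n_e=\frac{n}{E\max_{i\le n}w_*(X_i)}.\tag{3}$$

**Theorem 2.** *Suppose that at least one of the two working models is correct.*

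*(a) Under (A1) and (W1), with $k$ fixed, Algorithm 1 has $\ell=o_p(1)$. In particular, $\Pr(Z\in\widehat C)\to1-a$.*

*(b) Under (A2) and (W2), for arbitrary sequences of batch sizes $k$, levels $a$, and targets $g$,*
$$\ell=O_p\Big(\sqrt{ak/n_e}+k/n_e\Big).$$
*Hence $\Pr(Z\notin\widehat C\mid\mathcal D)/a\to1$ in probability whenever $k=o(an_e)$.*

We always have $n_e\le n$ and $n_e\to\infty$. Bounded weights give $n_e\asymp n$. If $Pw_*^r<\infty$ with $r>1$, then $E\max_iw_*(X_i)\le(nPw_*^r)^{1/r}$, so $n_e\gtrsim n^{1-1/r}$. A Gaussian mean shift therefore has $n_e=n^{1-o(1)}$. Note that $n_e$ is determined by the limiting working weight, which equals $w$ when the weight model is correct.

Even for $k=1$, part (b) strengthens the earlier theorem, since it gives relative accuracy at every level $a\gg1/n_e$. The next result shows that its range is optimal for each individual shift.

**Theorem 3.** *Let $Q_X\ll P_X$ be arbitrary and known, define $n_e$ by (3) with $w_*=w$, and let $a\le1/2$. Take $Z$ to be the largest outcome in the batch and $\widetilde F$ to be uniform on $[0,2]$.*

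*(a) For every prediction method there is an $F$ such that*
$$\Pr\{\ell\ge\min(a,k/n_e)/7\}\ge1/4.$$

*(b) Every method whose sets are bounded above satisfies $\inf_F\Pr(Z\in\widehat C)\le\lambda+e^{-\lambda k/n_e}$ for all $\lambda\in(0,1)$.*

With known $w$ and fixed $\widetilde F$, the proof of Theorem 2(b) is uniform in $F$ and $g$. Thus $\ell=o_p(a)$ is attainable uniformly over outcome laws, working laws and targets **if and only if** $k=o(an_e)$. Estimating a correct weight model, and reusing the data, does not move this threshold. When $k/n_e\to\infty$, every bounded interval has worst-case coverage tending to zero.

### 2.3. Prediction With Nonparametric Fits

If both fits have error $n^{-1/4}$, Theorem 1 requires $k=o(\sqrt n)$. Section 4 shows that this restriction is real for Algorithm 1. We now remove it.

Assume that $m\ge n$ and $w>0$. For now, fix $\widetilde F$, an estimate $v\ge0$ of $w$, and a score. The score may be (1), or any real function of $Z$ and the batch covariates, paired with $V_2$.

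Write $\widetilde Fh(x)=\int h(x,y)\widetilde F(dy\mid x)$. The augmented weighting formula of Robins, Rotnitzky, and Zhao (1994) defines independent signed measures of total mass one:
$$\xi_ih=\widetilde Fh(X_i')+v(X_i)\{h(O_i)-\widetilde Fh(X_i)\},\qquad i=1,\dots,n.$$
For a bounded function $\psi$ of $k$ observations, put
$$\mathbb U\psi=\frac{(n-k)!}{n!}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}(\xi_{i_1}\otimes\cdots\otimes\xi_{i_k})\psi.\tag{4}$$

> **Algorithm 2: Signed prediction set for a batch**
>
> **Data:** $\mathcal D$ and the batch covariates.
>
> **Prepare:** Let $\psi_s$ be the probability, over $V_1,V_2$ only, that a given batch has score at most $s$. Set $\widehat G(s)=\mathbb U\psi_s$.
>
> **Result:** Report $\widehat C=\{z:b\le\widehat G(S(z))\le1-b\}$.

A single term of (4) can have variance exponential in $k$. Averaging, however, shrinks the variance of each interaction of order $j$ by a factor of at most $(k/n)^j$, and this offsets the growth. We impose one condition.

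**(D)** $\widetilde F(\cdot\mid x)\ll F(\cdot\mid x)$, and with $\chi^2(x)=\int(d\widetilde F/dF-1)^2\,dF$, there is a constant $K$ such that $(1+v^2/w)(1+\chi^2)\le K$.

Define
$$\rho^2=Q\{(v/w-1)^2\chi^2\},\qquad\delta=k\,(K/n+\rho^2).$$

**Theorem 4.** *Assume (D).*

*(a) If $\delta\le1/2$, then every bounded measurable $\psi$ satisfies*
$$E(\mathbb U\psi-Q^k\psi)^2\le6\delta\operatorname{Var}_{Q^k}(\psi).$$

*(b) For all $n$, $k\le n$, $a$, and $g$, Algorithm 2 satisfies*
$$E\ell\le20\sqrt{a\delta}+48\,\delta\log(1/a).$$

The quantity $\rho$ vanishes if at each $x$ one of the two fits is exact. If $|v/w-1|\le\varepsilon_1$ and $\chi\le\varepsilon_2$, pointwise or in $L^4(Q)$, then $\rho\le\varepsilon_1\varepsilon_2$. At $k=1$ this is the familiar product rate. The new point is that $k$ outcomes cost only a factor $\sqrt k$, for every target.

No separate fitting sample is needed. Divide the data into halves, evaluate (4) on each half with $(\widetilde F,v)$ learned from the other, and average. Build the score from a rounded parametric fit to all the data, as in Algorithm 1. That parametric model need not be correct.

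**Corollary 1.** *Let $a$ be fixed, $k\le n/2$, and $\widehat\theta-\theta_*=O_p(n^{-1/2})$. If $K=O_p(1)$ and $\rho=O_p(\rho_n)$ for both halves, then $\ell=O_p\{\sqrt k\,(n^{-1/2}+\rho_n)\}$.*

To establish optimality we use the structure-agnostic formulation of Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2025), in which only the accuracy of the fits is known. Let $P_X$ be uniform on $[0,1]$, $v\equiv1$, and $\widetilde F=N(0,1)$. Let $\mathcal P$ contain all $(Q_X,F)$ with $|v/w-1|\le\varepsilon_1$ and $\chi\le\varepsilon_2$ everywhere.

**Theorem 5.** *Let $0<\varepsilon_1\le1$, $n^{-1/2}\le\varepsilon_2\le1$, and $Z=k^{-1/2}\sum_{j=1}^kY_{n+j}$, with score (1). Then, with constants depending only on $a$,*
$$\inf_{\widehat C}\ \sup_{\mathcal P}E\ell\ \asymp\ \min\big\{1,\ \sqrt k\,(n^{-1/2}+\varepsilon_1\varepsilon_2)\big\}.$$
*The infimum is over all methods, and Algorithm 2 attains the rate.*

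Algorithm 2 has two practical limitations. Its output need not be an interval, because $\widehat G$ need not be monotone. We also claim no efficient evaluation of (4) for general targets. For a maximum of individual scores, however, $\psi_s$ is a mixture of two product kernels $h^{\otimes k}$. Each $\mathbb Uh^{\otimes k}$ is a normalized elementary symmetric polynomial in $\xi_1h,\dots,\xi_nh$, computable in $O(nk)$ operations.

## 3. Causal Inference With Batch Prediction

Consider independent, identically distributed subjects with treatment indicator $D$ and potential outcomes $Y(0),Y(1)$. Assume unconfoundedness, and let the propensity score $e(x)$ lie in $(0,1)$. Condition on the treatment indicators. The pairs $(X,Y(1))$ in the treated and control arms are then independent samples under covariate shift, with $w\propto(1-e)/e$.

Use the $n$ treated subjects for training. Take $k$ prespecified controls as the batch and the other controls as the unlabeled sample. Apply Algorithm 1 to the batch total of $Y(1)$, and subtract the observed total of $Y(0)$ from the interval. The subtraction leaves the coverage event unchanged, so Theorem 2 gives the following.

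**Corollary 2.** *Given the treatment indicators, assume (A2) and (W2) with bounded $w_*$, and let either the outcome model or the propensity model be correct. If $k=o(an)$, the interval for the total effect $\sum_j\{Y_j(1)-Y_j(0)\}$ in the batch has miscoverage $a\{1+o_p(1)\}$ given $\mathcal D$.*

## 4. Illustrative Examples

In both examples $a$ is fixed and $\sqrt n\ll k\ll n$.

### 4.1. Resampling With Replacement

Suppose there is no shift, $Y\sim N(\theta,1)$ independently of $X$, and both models are correct. Let $Z$ be the smallest gap between two batch outcomes. Among $k$ draws with replacement from any distribution on $n$ points, a repeat occurs with probability at least $1-e^{-k(k-1)/(2n)}\to1$. Both resampling quantiles of the pivot $\Gamma(Z)$ are therefore eventually zero, while the true pivot is positive almost surely. The with-replacement scheme of Qin et al. (2024), extended to this target, has coverage tending to zero. Algorithm 1 is valid by Theorem 2.

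### 4.2. Two Slowly Converging Fits

Take $P_X,v,\widetilde F$ as in Theorem 5. Let $\sigma=1$ on $[0,1/2]$ and $\sigma=-1$ elsewhere. Put $t=n^{-1/4}$, $w=1+t\sigma$, and $F=N(t\sigma(x),1)$. With sums over the batch and $\operatorname{sign}(0)=1$, define
$$Z=\operatorname{sign}\Big\{\sum_j\sigma(X_j)-kt/2\Big\}\;k^{-1/2}\sum_j\sigma(X_j)Y_j.$$
The pivot is $\Phi(Z)$. Since $t\sqrt k\to\infty$, we have $Z\to+\infty$ in probability under $Q^k$ and $Z\to-\infty$ under $P^k$. The resample of Algorithm 1 has marginal law $P^k$, so its coverage tends to zero.

The usual doubly robust correction, applied to whole batches, fails in the same way. With $v\equiv1$ and a pivotal working score, it reduces to the empirical CDF of the scores of training batches. In contrast, Algorithm 2 has $E\ell=O(\sqrt{k/n})\to0$.

## Supplementary Materials: Proofs

We use three standard inequalities:

- $H^2(\mu^k,\nu^k)\le kH^2(\mu,\nu)$.
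- $|\sqrt{\mu(B)}-\sqrt{\nu(B)}|\le H(\mu,\nu)$ for every event $B$.
- The Bernoulli relative entropy satisfies $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$.

We also use Hoeffding (1963, secs. 4–5). Let $W$ be a U-statistic of order $k$ in at least $Jk$ iid observations, with a $[0,1]$-valued kernel of mean $q$. Then $W$ is an average of means of $J$ independent kernel values, and hence
$$Ee^{\lambda W}\le(1-q+qe^{\lambda/J})^J\qquad(\lambda\in\mathbb R).\tag{5}$$

### S1. Proof of Theorem 1

Put $t=\log(9|\mathcal F|/\epsilon)>1$ and $x=\sqrt{kMt/n}$. If $5x\ge1$, the claim is trivial. So assume $n/M>25kt$.

Fix a pair in $\mathcal F$ and set $\pi=v1_A/\{MP(v1_A)\}\in[0,1]$. When all $X_i\in A$, the weights $v$ and $\pi$ give the same resample. It therefore suffices to analyze the algorithm run with $\pi$. Write $\widehat Q(B)=\Pr(S^*\in B\mid\mathcal D)$.

*Step 1: Fluctuation.* Let $I=\{i:U_i\le\pi(X_i)\}$. Then $|I|\sim\mathrm{Bin}(n,1/M)$, and given $I$ the observations indexed by $I$ are iid from $Q_v$.

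Given $\mathcal D$ and $I$, the ratios $U_i/\pi(X_i)$ are iid uniform on $[0,1]$ for $i\in I$ and exceed one otherwise. So on $\Omega=\{|I|\ge n/(2M)\}$, the resample is a uniformly chosen ordered $k$-tuple of distinct members of $I$.

Fix $B$, and let $q=Q_v^k(S\in B)$ and $J=\lfloor n/(2Mk)\rfloor\ge n/(4Mk)$. Define $W=\Pr(S^*\in B\mid\mathcal D,I)$ on $\Omega$ and $W=q$ otherwise. Given $I$, inequality (5) holds for $W$: on $\Omega$ it is a U-statistic, and off $\Omega$ Jensen's inequality applies. By Jensen's inequality again, (5) holds for $\overline W=E(W\mid\mathcal D)$. Chernoff's bound gives
$$\Pr\big(|\overline W^{1/2}-q^{1/2}|>2x\big)\le2e^{-4Jx^2}\le2e^{-t}.$$

Next, $|\widehat Q(B)-\overline W|\le\Pr(\Omega^c\mid\mathcal D)$, and the binomial tail bound gives $\Pr(\Omega^c)\le e^{-n/(8M)}$. By Markov's inequality,
$$\Pr(\Omega^c\mid\mathcal D)\le e^{-n/(16M)}\le6M/n\le6x^2,$$
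except with probability $e^{-n/(16M)}\le e^{-t}$. Since $2+\sqrt6<5$, any four fixed sets $B$ all satisfy $|\widehat Q(B)^{1/2}-q^{1/2}|<5x$ with probability at least $1-9e^{-t}$.

*Step 2: Bias.* The laws of $S$ under $Q_v^k$ and $Q^k$ are within Hellinger distance $\sqrt k\,h_w$. Replacing $F$ by $\widetilde F$ turns each of them into the uniform law. By the triangle inequality they are also within $\sqrt k\,h_F$. Thus, on the event of Step 1,
$$\big|\widehat Q(B)^{1/2}-Q^k(S\in B)^{1/2}\big|<\Delta.\tag{6}$$

*Step 3: Inversion.* Let $p=\Pr\{\widehat G(S)<b\mid\mathcal D\}$.

- If $u_+=(\sqrt b+\Delta)^2<1$, choose $s_+$ with $G(s_+)=u_+$. Applying (6) to $\{s\le s_+\}$ gives $\widehat G(s_+)>b$, so $p\le u_+$.
- If $\Delta<\sqrt b$, choose $s_-$ with $G(s_-)=(\sqrt b-\Delta)^2$. Then (6) gives $\widehat G(s_-)<b$, so $p\ge G(s_-)$.

In the omitted cases the corresponding bound is trivial, so $|p-b|\le2\sqrt b\,\Delta+\Delta^2$.

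The sets $\{\widehat G<b\}$ and $\{G<b\}$ are initial segments of the score order, hence nested. Their symmetric difference therefore has probability $|p-b|$. The upper tail is handled identically, with two sets of the form $\{s>s'\}$. Adding the tails gives $\ell\le4\sqrt b\,\Delta+2\Delta^2\le3\sqrt a\,\Delta+2\Delta^2$.

For a fixed pair the four sets are nonrandom. A union bound over $\mathcal F$ completes the proof. ∎

### S2. Proof of Theorem 2

Rounding moves an estimator by at most $n^{-1/2}$. In dimension $d$, a ball of radius $cn^{-1/2}$ contains at most $(2c+1)^d$ grid points. Function norms below are in $L^2(P)$. We use
$$\big\|f/\|f\|-f'/\|f'\|\big\|\le2\|f-f'\|/\|f'\|.\tag{7}$$

*(a)* Let $\mathcal F$ contain all grid pairs, so that $\log|\mathcal F|=O(\log n)$. Take $A=\{\bar w\le\sqrt n\}$. Since $P\bar w^2<\infty$, we have $nP(A^c)\to0$.

Continuity, domination and compactness give $\inf_\beta Pw_\beta>0$, and $P(\bar w1_{A^c})\to0$. We may therefore take $M=O(\sqrt n)$, and the first term of $\Delta$ tends to zero.

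If the weight model is correct, dominated convergence gives $\|\sqrt{v1_A}-\sqrt{w_{\beta_*}}\|=o_p(1)$. Then $h_w=o_p(1)$ by (7).

If the outcome model is correct, Scheffé's lemma gives $H^2(F_\theta,F)\to0$ at each $x$ as $\theta\to\theta_*$. Also $H^2\le2$, and $dQ_v/dP$ is at most a constant times $\bar w$. Dominated convergence gives $h_F=o_p(1)$.

In either case Theorem 1 yields $\ell=o_p(1)$. Marginal coverage follows from (2), because $\ell\le1$.

*(b)* For every $c$ we have $1\le E\max_iw_*(X_i)\le c+nQ_*(w_*>c)$. Hence $n_e\le n$ and $n_e\to\infty$.

Fix $\epsilon\le1/2$. Choose $c$ so that, for large $n$, both rounded estimators lie within $cn^{-1/2}$ of their limits with probability at least $1-\epsilon$. Let $\mathcal F$ consist of the corresponding grid pairs. Its size is bounded in $n$. Put
$$M_0=n/(\epsilon n_e),\qquad A=\{w_*\le M_0,\ L_2\le\sqrt n\}.$$
Markov's inequality gives $\Pr\{\max_iw_*(X_i)>M_0\}\le\epsilon$, and $nP(L_2>\sqrt n)\to0$. So all $X_i$ lie in $A$ with probability at least $1-\epsilon-o(1)$.

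Restricting to the disjoint events on which exactly one weight exceeds $M_0$ gives
$$n/n_e=E\max_iw_*(X_i)\ge n\,Q_*(w_*>M_0)(1-\epsilon).$$
Therefore $Q_*(A^c)\le2/n_e+Q_*L_2^2/n=O(1/n_e)$.

Rescale each weight as $v=w_\beta/Pw_{\beta_*}$, which does not affect the algorithm. On $A$, condition (W2) and convexity of the exponential give
$$v\le e^cw_*,\qquad|\sqrt v-\sqrt{w_*}|\le(e^{c/2}-1)\sqrt{w_*}\,L_2/\sqrt n.$$
Hence $\|\sqrt{v1_A}-\sqrt{w_*}\|^2=O(1/n_e)$, uniformly over $\mathcal F$. It follows that $P(v1_A)\to1$, that $M=O(n/n_e)$ is admissible, and, by (7), that $H^2(Q_v,Q_*)=O(1/n_e)$.

If the weight model is correct, then $Q_*=Q$ and $h_w=O(n_e^{-1/2})$. Otherwise the outcome model is correct. Since $dQ_v/dP\le2e^cw_*$ for large $n$, condition (A2) gives $h_F=O(n^{-1/2})$.

In both cases $\Delta\le C_\epsilon\sqrt{k/n_e}$, with $C_\epsilon$ free of $k$, $a$, and $g$. Theorem 1 gives the result. ∎

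### S3. Proof of Theorem 3

Select an index maximizing $w(X_i)$ over $i\le n$, breaking ties at random. Let $c(x)$ be the probability that index 1 is selected given $X_1=x$. By symmetry, $Pc=1/n$ and $Qc=P(wc)=1/n_e$.

Let $F_0$ be uniform on $[0,1]$. Obtain $F_1$ by replacing the outcome, with probability $\lambda c(x)$, by a uniform draw from $[1,2]$. No training outcome is replaced with probability $(1-\lambda/n)^n\ge1-\lambda$. Some batch outcome is replaced with probability $q=1-(1-\lambda/n_e)^k$.

*(a)* Take $\lambda=\min(1,an_e/k)/2$, and let $y=k\lambda/n_e=\min(a,k/n_e)/2$. Then
$$7y/8\le1-e^{-y}\le q\le y\le b\le1/4.$$

The pivot is $(Z/2)^k$, so each oracle is the equal-tailed interval for the marginal law of $Z$. On $[0,1]$, the CDF of $Z$ is $z^k$ under $F_0$ and $(1-q)z^k$ under $F_1$. Because $(1-q)(1-b)\ge b$, the set
$$R=\{z\in[0,1]:1-b<z^k\le(1-b)/(1-q)\}$$
lies inside the oracle for $F_1$ and outside the oracle for $F_0$.

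Both batch laws dominate the subprobability measure on which no replacement occurs. That measure gives $\{Z\in R\}$ mass $(1-b)q\ge3q/4$. Including a point of $R$ is an error under $F_0$, and excluding it is an error under $F_1$. So the two losses satisfy $\ell_0+\ell_1\ge3q/4$ for every value of $\mathcal D$.

The two laws of $\mathcal D$ share mass at least $1-\lambda\ge1/2$. Hence $\Pr_j(\ell_j\ge3q/8)\ge1/4$ for some $j\in\{0,1\}$. Finally, $3q/8\ge21y/64\ge\min(a,k/n_e)/7$.

*(b)* Draw the replacements from $[T,T+1]$ instead. Suppose that no training outcome, but some batch outcome, is replaced. Then $\widehat C$ does not depend on $T$, whereas $Z\ge T$. Since $\widehat C$ is bounded above, dominated convergence shows that the probability of covering on this event tends to zero as $T\to\infty$. The complementary event has probability at most $\lambda+1-q\le\lambda+e^{-\lambda k/n_e}$. ∎

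### S4. Proofs of Theorem 4 and Corollary 1

Norms are in $L^2$ of $Q$ or its powers. Let $\Pi h=h-Qh$.

*Step 1: One coordinate.* For bounded $h$,
$$E\xi_ih=Qh+P\{(v-w)(Fh-\widetilde Fh)\}=\nu h,$$
where $d\nu=(1+r)\,dQ$ and $r=(v/w-1)(1-d\widetilde F/dF)$. Note that $Qr=0$ and $Qr^2=\rho^2$.

Put $\zeta_i=\xi_i-\nu$. These signed measures are iid, have mean zero, and annihilate constants. Their total variations are square integrable, because $Pv^2\le K$.

At each $x$, the Cauchy–Schwarz inequality gives $(\widetilde Fh)^2\le(1+\chi^2)Fh^2$ and $(\widetilde Fh-Fh)^2\le\chi^2\operatorname{Var}_F(h)$. The latter implies $F(h-\widetilde Fh)^2\le(1+\chi^2)Fh^2$. The two parts of $\xi_ih$ are independent, so
$$E(\zeta_ih)^2\le Q(\widetilde Fh)^2+P\{v^2(h-\widetilde Fh)^2\}\le K\|h\|^2.\tag{8}$$

For a bounded function $f$ of $j$ observations, $(\zeta_1\otimes\cdots\otimes\zeta_j)f$ is unchanged when $f$ is replaced by $\Pi^{\otimes j}f$. Apply (8) to one coordinate at a time, conditioning on the remaining measures and using Tonelli's theorem. This gives
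$$E\{(\zeta_1\otimes\cdots\otimes\zeta_j)f\}^2\le K^j\|\Pi^{\otimes j}f\|^2.\tag{9}$$

*Step 2: Orthogonal expansion.* Symmetrizing $\psi$ preserves $\mathbb U\psi$ and $Q^k\psi$ and does not increase its variance. Also $\mathbb U1=1$. So assume that $\psi$ is symmetric and $Q^k\psi=0$.

Let $\psi^{(j)}$ be $\psi$ with $k-j$ arguments integrated against $\nu$. Substituting $\xi_i=\nu+\zeta_i$ in (4) gives the Hoeffding-type expansion
$$\mathbb U\psi=\nu^k\psi+\sum_{j=1}^k\frac{\binom kj}{\binom nj}\sum_{I\subset\{1,\dots,n\},\,|I|=j}\Big(\bigotimes_{i\in I}\zeta_i\Big)\psi^{(j)}.$$
Terms with different $I$ are uncorrelated, since some mean-zero $\zeta_i$ occurs in only one of them. Put $\gamma=Kk/n\le1/2$. Using (9), $\binom kj/\binom nj\le(k/n)^j$, and $\gamma^j\le2\gamma\,2^{-j}$ for $j\ge1$, we obtain
$$\operatorname{Var}(\mathbb U\psi)\le2\gamma\sum_{j=0}^k2^{-j}\binom kj\|\Pi^{\otimes j}\psi^{(j)}\|^2.\tag{10}$$

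*Step 3: Tensorization.* Define an operator on $L^2(Q)$ by
$$Th=(\nu h)1+2^{-1/2}\Pi h.$$
This is a rank-one perturbation of the usual noise operator (O'Donnell 2014, chap. 8). Its two summands have orthogonal ranges. Expanding $T^{\otimes k}$ therefore shows that the sum in (10) equals $\|T^{\otimes k}\psi\|^2$.

By the Cauchy–Schwarz inequality,
$$(\nu h)^2\le(|Qh|+\rho\|\Pi h\|)^2\le(1+2\rho^2)\{(Qh)^2+\tfrac12\|\Pi h\|^2\}.$$
Thus $\|Th\|^2\le(1+2\rho^2)\|h\|^2$. Operator norms multiply under Hilbert tensor products, and $k\rho^2\le1/2$. Hence
$$\operatorname{Var}(\mathbb U\psi)\le2\gamma(1+2\rho^2)^k\|\psi\|^2\le2e\gamma\|\psi\|^2.$$

For the bias, $\nu^k\psi=Q^k[\psi\{(1+r)^{\otimes k}-1\}]$, so
$$(\nu^k\psi)^2\le\{(1+\rho^2)^k-1\}\|\psi\|^2\le2k\rho^2\|\psi\|^2.$$
Adding the two bounds proves part (a).

*Step 4: Prediction.* If $\delta>1/2$, the bound in (b) exceeds one. Otherwise, condition on the batch score $S=s$ and put $u=G(s)$. Since $0\le\psi_s\le1$, its variance is at most $u(1-u)$.

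The lower-tail decisions of $\widehat C$ and $C^\circ$ differ only if $|\widehat G(s)-u|\ge|u-b|$. By part (a), this has probability at most $\min\{1,6\delta u/(u-b)^2\}$. Now integrate over the uniform variable $u$.

- The range $u\le a$ contributes at most $\int_{\mathbb R}\min(1,6a\delta/y^2)\,dy=4\sqrt{6a\delta}$.
- For $u>a$ we have $u-b\ge u/2$, so this range contributes at most $24\delta\log(1/a)$.

The upper tail is symmetric, and $8\sqrt6<20$. This proves part (b).

*Proof of Corollary 1.* Choose $C$ large, and let $\Omega_1,\Omega_2$ be the events that the respective fits satisfy $K\le C$ and $\rho\le C\rho_n$. Put $\delta'=k(C/\lfloor n/2\rfloor+C^2\rho_n^2)$. Since $\ell\le1$, we may assume $\delta'\le1/2$.

Conditioning on the fitting half, part (a) bounds each half's mean squared error, restricted to its event, by $6\delta'\operatorname{Var}(\psi)$. By convexity, the same bound holds for their average on $\Omega_1\cap\Omega_2$. Step 4 then gives $E(\ell_\theta1_{\Omega_1\cap\Omega_2})=O(\sqrt{\delta'})$ for the score at each fixed grid point $\theta$.

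With arbitrarily high probability, the rounded estimator lies in a nonrandom set of boundedly many grid points. Sum over that set and apply Markov's inequality. ∎

### S5. Proof of Theorem 5

On $\mathcal P$ we may take $K=6$, and $\rho\le\varepsilon_1\varepsilon_2$. Theorem 4 and $\ell\le1$ give the upper bound. Below, $c>0$ depends only on $a$ and may change from line to line.

*Step 1: Separation of the oracles.* Let $\mu,t\in(0,1]$ satisfy $d=\sqrt k\,\mu t\le1$. For $|\tau|\le t$, let $W=\mu k^{-1/2}\sum_{j=1}^ks_j$, where the $s_j$ are iid signs with mean $\tau$. Let $G_\tau$ and $g_\tau$ be the CDF and density of $W$ plus an independent standard normal variable. Let $W'$ be $W$ without its last summand.

Both $W$ and $W'$ have mean at most one in absolute value and variance at most one. So each lies in $[-3,3]$ with probability at least $3/4$. With $\varphi$ the normal density, it follows that $\tfrac34\varphi(|z|+3)\le g_\tau(z)\le1$ and
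$$-\frac{\partial G_\tau(z)}{\partial\tau}=\frac k2E\Big\{\Phi\Big(z-W'+\frac\mu{\sqrt k}\Big)-\Phi\Big(z-W'-\frac\mu{\sqrt k}\Big)\Big\}\ge\tfrac34\sqrt k\,\mu\,\varphi(|z|+4).$$

Let $C_\pm$ be the equal-tailed intervals for $G_{\pm t}$. By Chebyshev's inequality, both lie in $\{|z|\le1+\sqrt{2/b}\}$. On that range, $G_{-t}-G_t\ge cd$ and $g_t\ge c\,g_{-t}$. Evaluating the first inequality at the left endpoint of $C_+$ shows that $C_-\setminus C_+$ has $G_{-t}$-mass at least $\min(cd,1-a)$. Therefore
$$\int_{C_+\triangle C_-}\min(g_t,g_{-t})\ge cd.$$

Suppose that under two hypotheses $Z$ has law $G_{\pm t}$ and is independent of everything observed. Suppose also that the two laws of the observations share mass at least $1/2$. At each point of $C_+\triangle C_-$, any method errs under one hypothesis. Hence
$$E_+\ell+E_-\ell\ge cd.\tag{11}$$

*Step 2: The sampling term.* Take $w\equiv1$ and $F=N(\pm\mu,1)$, with $\mu=1/(2\sqrt n)$ and $t=1$. Then $\chi^2=e^{\mu^2}-1\le2\mu^2\le\varepsilon_2^2$, so both laws lie in $\mathcal P$. The two laws of the observations have total variation distance $2\Phi(1/2)-1<1/2$. Inequality (11) gives the lower bound $c\sqrt{k/n}$.

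*Step 3: The product term.* We use random sign perturbations, as in Robins et al. (2009). Put $t=\varepsilon_1/2$ and $\mu=\min\{\varepsilon_2/2,1/(t\sqrt k)\}$.

Divide $[0,1]$ into $J$ equal cells. On each cell, let $\sigma$ equal an independent fair sign on the left half and the opposite sign on the right half. Under hypothesis $\pm$, take
$$w=1+t\sigma,\qquad F=N(\pm\mu\sigma(x),1).$$
These laws lie in $\mathcal P$, since $t/(1-t)\le\varepsilon_1$ and $e^{\mu^2}-1\le\varepsilon_2^2$. For every $\sigma$, the target has CDF $G_{\pm t}$, so the oracle is $C_\pm$.

Every cell has probability $1/J$ under both $P_X$ and $Q_X$. As $J\to\infty$, the $n+m+k$ covariates therefore occupy distinct cells with probability tending to one. On that event, the joint density averaged over $\sigma$ factorizes:

- A training pair contributes $\{\varphi(y-\mu)+\varphi(y+\mu)\}/2$.
- An unlabeled covariate contributes $1$.
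- A batch pair contributes $\{(1+t)\varphi(y\mp\mu)+(1-t)\varphi(y\pm\mu)\}/2$.

Up to a total variation error that vanishes as $J\to\infty$, the observations thus have the same law under both hypotheses and are independent of $Z$. Inequality (11) gives
$$\sup_{\mathcal P}E\ell\ge c\min(1,\sqrt k\,\varepsilon_1\varepsilon_2).$$
Together with Step 2, this proves the lower bound. ∎
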